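# LEARNING MULTIPLICITY AUTOMATA BY GAUSSIAN ELIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergadano and Varricchio proved that the behavior of an automaton with rational multiplicities can be exactly identified in polynomial time from multiplicity and equivalence queries. We give a simpler proof. The learner runs Gaussian elimination on the infinite Hankel matrix of the target, and each counterexample tells it where to find the next pivot. It keeps no observation table, solves no linear system to form a hypothesis, and needs no special initialization. Termination follows from two independent lemmas of a few lines each. The output has minimum dimension, and the time bound holds for bit operations.

**Key words.** exact identification, multiplicity automata, multiplicity queries, equivalence queries, Gaussian elimination

**AMS subject classifications.** 68Q32, 68Q45, 68Q70

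## 1. Introduction.

Angluin [1] showed that deterministic finite automata can be learned in polynomial time from membership and equivalence queries. Bergadano and Varricchio [4, Theorem 4.5] extended this to automata with multiplicities in $\mathbb Q$. Their learner keeps an observation table closed and consistent. Three dimension arguments bound the two kinds of repair and the number of counterexamples.

Shorter proofs have been found since. Consistency can be dropped, which leaves an inner loop for closing the table and two measures of progress; see van Heerdt, Kupke, Rot, and Silva [9]. Beimel, Bergadano, Bshouty, Kushilevitz, and Varricchio [3] avoid both repairs by maintaining a nonsingular submatrix of the Hankel matrix $(S(uv))_{u,v}$ of the target $S$. Bisht, Bshouty, and Mazzawi [5] give a matrix-theoretic treatment with nearly optimal complexity bounds.

The simplest proofs we know, and the closest to ours, are that of [3] and its variants in Worrell's notes [14] and in Kaznatcheev and Panangaden [10]. They have four parts:

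1. Find a first nonsingular submatrix. The case $S(\epsilon)=0$ needs separate treatment.
2. Use nonsingularity to solve linear systems that define a hypothesis.
3. Locate a position in the counterexample where a linear relation fails.
4. Combine that failure with the equations of part 2 to prove that an enlarged submatrix is again nonsingular.

Parts 1, 2, and 4 establish, use, and restore an invariant. Our proof does without it, because we measure the error that remains rather than the table collected so far. We allow each row of the Hankel matrix to be approximated by an *arbitrary* combination of some finite set of rows. Every such approximation defines an automaton, and a counterexample to that automaton exposes a nonzero error (Lemma 4.1). Pivoting on *any* nonzero error shrinks the space spanned by the errors (Lemma 3.3). Neither lemma assumes anything about the approximation, so the learner can start from zero and alternate between them.

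The ingredients are classical. Lemma 4.1 is part 3 above: it is the counterexample analysis of Rivest and Schapire [12], in essentially the linear form of [10]. Lemma 3.3 is the rank reduction behind Gaussian elimination (cf. Wedderburn [13]). The same kind of correction occurs in the Berlekamp–Massey algorithm [11], and elimination that evaluates entries only on demand is known as adaptive cross approximation [2]. Bit lengths are bounded by the usual argument with minors [7]. Our contribution is the observation that the two lemmas suffice, with no table to connect them. We claim no improvement on the best known complexity bounds.

## 2. Multiplicity automata.

Let $A$ be an alphabet of $k\ge1$ letters, and let $\epsilon$ be the empty string. A *$\mathbb Q$-set* is a function $S:A^*\to\mathbb Q$. A *$\mathbb Q$-automaton* of dimension $n$ consists of a row vector $\lambda\in\mathbb Q^n$, matrices $\mu(a)\in\mathbb Q^{n\times n}$ for $a\in A$, and a column vector $\gamma\in\mathbb Q^n$. Its *behavior* is the $\mathbb Q$-set
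$$w\mapsto\lambda\mu(w)\gamma,\qquad\text{where }\mu(a_1\cdots a_\ell)=\mu(a_1)\cdots\mu(a_\ell).$$
Such $\mathbb Q$-sets are called *recognizable*. We allow dimension $0$, with behavior zero.

Fix a target $S$ that is the behavior of an automaton $(\lambda,\mu,\gamma)$ of dimension $n\ge1$. A *multiplicity query* on $w$ returns $S(w)$. An *equivalence query* on an automaton with behavior $M$ either confirms that $M=S$ or returns a *counterexample*, a string $t$ with $M(t)\ne S(t)$. Let $m\ge1$ bound the lengths of the counterexamples. The learner knows $A$, but not $n$ or $m$.

For $u\in A^*$, define $S_u(v)=S(uv)$. These $\mathbb Q$-sets are the rows of the Hankel matrix. Since $S_u(v)=\lambda\mu(u)\cdot\mu(v)\gamma$, each is a linear combination of the $n$ coordinates of $v\mapsto\mu(v)\gamma$. Hence
$$\dim\operatorname{span}\{S_u\mid u\in A^*\}\le n. \tag{1}$$
This is the easy half of the theorem of Carlyle and Paz [6] and Fliess [8]. We do not use the other half.

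## 3. Approximations and pivots.

DEFINITION 3.1. *An* approximation *$(X,c)$ consists of a finite set $X\subseteq A^*$ and a row vector $c_u\in\mathbb Q^X$ for every $u\in A^*$. Its* errors *are the $\mathbb Q$-sets*
$$D_u=S_u-\sum_{x\in X}c_u(x)\,S_x\qquad(u\in A^*). \tag{2}$$
*Their linear span is the* error space.

The *empty approximation* has $X=\emptyset$, so that $D_u=S_u$. We regard vectors in $\mathbb Q^X$ as zero outside $X$, and write $e_p$ for the unit vector at the string $p$.

DEFINITION 3.2. *Suppose that $D_p(q)\ne0$. To* pivot at $(p,q)$ *is to add $p$ to $X$ and to replace all the vectors $c_u$ simultaneously by*
$$c'_u=c_u+\frac{D_u(q)}{D_p(q)}\,(e_p-c_p). \tag{3}$$

LEMMA 3.3. *A pivot replaces the error space by a proper subspace.*

*Proof.* Substituting (3) into (2) gives the new errors
$$D'_u=D_u-\frac{D_u(q)}{D_p(q)}\,D_p. \tag{4}$$
They lie in the old error space. They all vanish at $q$, whereas $D_p$ does not. □

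## 4. The learning algorithm.

An approximation $(X,c)$ defines an automaton $(\hat\lambda,\hat\mu,\hat\gamma)$ with state set $X$, which we call its *hypothesis*:

- the initial vector is $\hat\lambda=c_\epsilon$;
- row $x$ of $\hat\mu(a)$ is $c_{xa}$;
- the final vector is $\hat\gamma=(S(x))_{x\in X}$.

Let $M$ be its behavior.

### 4.1. Finding a pivot.

LEMMA 4.1. *If $M(t)\ne S(t)$, then at least one of the following numbers is nonzero:*
$$D_\epsilon(t),\qquad D_{xa}(v)\quad(x\in X,\ a\in A,\ av\text{ a suffix of }t). \tag{5}$$

*Proof.* Let $s(v)$ be the column vector $(S(xv))_{x\in X}$. Then $s(\epsilon)=\hat\gamma$, and (2) reads $S(uv)=c_u\,s(v)+D_u(v)$. If all the numbers (5) vanish, this gives $S(t)=\hat\lambda s(t)$, and $s(av)=\hat\mu(a)s(v)$ for every suffix $av$ of $t$. Removing the letters of $t$ one at a time from the left, we obtain
$$S(t)=\hat\lambda\,s(t)=\hat\lambda\,\hat\mu(t)\,s(\epsilon)=M(t).\qquad\square$$

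### 4.2. The algorithm.

> Start from the empty approximation.
>
> While an equivalence query on the hypothesis returns a counterexample $t$, find a nonzero number $D_p(q)$ in the list (5) and pivot at $(p,q)$.
>
> Output the hypothesis.

COROLLARY 4.2. *After at most $n$ pivots, the algorithm outputs an automaton for $S$ of minimum dimension.*

*Proof.* The error space starts with dimension at most $n$, by (1). Each counterexample supplies a pivot by Lemma 4.1, and each pivot lowers the dimension by Lemma 3.3. So a hypothesis is accepted after at most $n$ pivots, and it has at most $n$ states. This reasoning applies with the dimension of any automaton for $S$ in place of $n$. □

### 4.3. Complexity analysis.

The family $c$ is infinite, but the hypothesis and the list (5) involve $c_u$ only for $u\in R=\{\epsilon\}\cup XA$. The learner stores just these vectors. For each past pivot it also records $q$, $D_p(q)$, and $e_p-c_p$. When a string $u$ enters $R$, the learner computes $c_u$ by starting from zero and applying the recorded steps (3) in order.

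- *One error value.* Given $c_u$, formula (2) yields $D_u(v)$ in $O(n)$ arithmetic operations, using multiplicity queries on $uv$ and on $xv$ for $x\in X$.

- *Updates.* The set $R$ only grows and has at most $kn+1$ elements. Each of them undergoes at most $n$ steps (3), at a cost of $O(n)$ per step. The total is $O(kn^3)$.

- *Searches.* Each of the at most $n$ lists (5) has at most $mn+1$ entries. The total cost is $O(mn^3)$.

- *Multiplicity queries.* Every pivot has $p\in R$. Hence $X\subseteq R$, and a pivot increases the maximum length in $R$ by at most one. Every queried string is therefore a string of length at most $n$ followed by a possibly empty suffix of a counterexample. Its length is at most $n+m$.

- *Equivalence queries.* There are at most $n+1$. To match the count of $n$ in [4], one can be saved when $S\ne0$. If $S(\epsilon)\ne0$, use $\epsilon$ as the first counterexample without asking. Otherwise the second hypothesis has $X=\{\epsilon\}$ and $\hat\gamma=0$, so the first counterexample can be used twice.

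This gives a polynomial bound on arithmetic operations, which is what [4] counts. For bit operations we add the standard fact that Gaussian elimination produces only short numbers [7], and we include its proof.

LEMMA 4.3. *If the answers to the multiplicity queries have at most $b$ bits, then every number computed, written in lowest terms, has length polynomial in $n$ and $b$.*

*Proof.* Suppose that $D_u(v)$ is computed for the approximation reached by the pivots $(p_1,q_1),\dots,(p_j,q_j)$. Let $d_1,\dots,d_j$ be the nonzero errors on which these pivots were made. Form the matrix of answers $S(xy)$ with rows $x=p_1,\dots,p_j,u$ and columns $y=q_1,\dots,q_j,v$.

For $i=1,\dots,j$, apply the $i$th step (4) to the rows below row $i$. This preserves all leading principal minors, and it leaves an upper triangular matrix with diagonal $d_1,\dots,d_j,D_u(v)$. So $D_u(v)$ is the determinant of the original matrix divided by its leading minor of order $j$.

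For a fixed string $z$, formula (3) shows that the column $x\mapsto e_x(z)-c_x(z)$ undergoes the same row operations, starting from entries $0$ and $1$. Using it as the last column expresses $e_u(z)-c_u(z)$ as a quotient of the same kind.

All these determinants have order at most $n+1$ and rational entries of $O(b)$ bits, so they have polynomial length. Every other number arises from these quotients and the answers within a single evaluation of (2) or (3), and so has polynomial length too. □

The bound $b$ is itself polynomial. Suppose that $(\lambda,\mu,\gamma)$ is written with $L$ bits, and let $\Delta\le2^L$ be the product of its denominators. Then $\Delta^{|w|+2}S(w)$ is an integer of absolute value at most $n^{|w|+1}2^{2L(|w|+2)}$. Since queries have length at most $n+m$, we get $b=O((n+m)L)$. We have proved the theorem of Bergadano and Varricchio, in the following form.

THEOREM 4.4. *A deterministic algorithm exactly identifies every recognizable $\mathbb Q$-set from multiplicity and equivalence queries in polynomial time. If the target has an automaton of dimension $n\ge1$ over $k$ letters, and the counterexamples have length at most $m$, the algorithm uses at most $n$ equivalence queries and $O((k+m)n^3)$ arithmetic operations and multiplicity queries. Its bit complexity is polynomial in $m$ and in the encoding length of that automaton. Its output is a $\mathbb Q$-automaton of minimum dimension.*

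For comparison, the bound in [4] is $O(kn^5m^2)$ arithmetic operations.

## 5. PAC-learnability and extensions.

The consequences drawn in [4, §6] follow by Angluin's sampling method [1]. For accuracy $\eta$ and confidence parameter $\delta$, replace the $i$th equivalence query by a test on $\lceil\eta^{-1}\ln(2^i/\delta)\rceil$ random examples. A hypothesis with error probability above $\eta$ passes with probability at most $\delta2^{-i}$, and these bounds sum to at most $\delta$. Thus $\mathbb Q$-automata are PAC-learnable with multiplicity queries, in time polynomial in the size of the target, $1/\eta$, $\log(1/\delta)$, and the length of the longest example. Probabilistic automata and unambiguous nondeterministic automata are special cases, and so are predictable with $\mathbb Q$-automata as hypotheses. For the unambiguous ones, a multiplicity query is a membership query.

Only the estimates of bit length used the rational numbers. The algorithm, its termination, and the counts of queries and arithmetic operations hold over every field.

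Finally, the table of [3, 10, 14] can be recovered after the fact. By (4), all errors vanish at every past pivot column $q_i$. So $c_u$ solves the linear system $S(uq_i)=\sum_{x\in X}c_u(x)S(xq_i)$, whose determinant is the product of the pivots. Our hypotheses are therefore of the familiar kind, but neither their definition nor the proof of Corollary 4.2 depends on this.
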